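# The limit of LMN for counting modulo $q$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier bounds of Linial, Mansour and Nisan, as sharpened by Håstad and by Tal, limit the correlation of a circuit of constant depth $d$ and size $2^s$ with $e^{2\pi \mathrm i|x|/q}$. We find how far this limit can be pushed. For large $n$, $s\ge 2\log n$ and $2\le q\le s^{d-1}$, the largest correlation is $2^{-\Theta(n/(qs^{d-1}))}$, up to a factor $O(\sqrt n)$. It is attained by monotone formulas, even for parity. For monotone circuits of depth two and bottom fanin $k$ we also find the constant: the correlation is $\exp(-(1+o(1))\pi^2n/(2qk))$ when $q$, $k/q$ and $n/(qk\log n)$ tend to infinity. For the same circuits we determine the exact rate of decay of the Fourier tail.

Keywords: Constant depth circuits, discrete Fourier transform, modular counting, monotone formulas.

## 1 Introduction

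Linial, Mansour and Nisan [9] proved that a circuit of depth $d$ and size $2^s$ has little Fourier mass on large sets. Håstad [5] bounded the mass on sets of size at least $t$ by $2^{-\Omega(t/s^{d-1})}$ for $t\le s^d$. Tal [14] removed the restriction on $t$, following the corresponding results for parity in [6, 7]. The matching example, recalled in the last section of [5], splits the input into blocks of size $s^{d-1}$ and computes the parity of each block.

This example counts only modulo 2, and it depends on negations. We ask whether the bounds can be improved for other moduli or for monotone circuits. For $0\le\theta\le\pi$, let

$$\operatorname{cor}(f,\theta)=\Big|2^{-n}\sum_x f(x)e^{\mathrm i\theta|x|}\Big|,$$

where $|x|$ is the number of ones in $x$. Counting modulo $q$ corresponds to $\theta=2\pi/q$.

The Fourier mass of $e^{\mathrm i\theta|x|}$ lies near level $n\sin^2(\theta/2)$. The tail bound and Cauchy-Schwarz thus give an upper bound of the form $2^{-\Omega(\theta^2n/s^{d-1})}$. In the other direction, one can use the block construction with the circuits of Lecomte and Ramakrishnan [8] for symmetric functions. This loses a constant factor per block and gives $2^{-O(n/s^{d-1})}$. The two exponents differ by a factor $q^2$. Without negations the blocks do worse, since a monotone function of $b$ variables has correlation at most $b^{-1/2}$ with parity.

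We show that neither exponent is the right one. For constant $d$ and $\theta\ge s^{1-d}$, every circuit has correlation $O(1)\cdot 2^{-\Omega(\theta n/s^{d-1})}$. For large $s$, some monotone formula of size $n2^s$ has correlation $\Omega(n^{-1/2})\cdot2^{-O(\theta n/s^{d-1})}$. We know of no earlier bound, in either direction, with this dependence on $\theta$. The case $\theta=\pi$ shows that the exponent in [5] and [14] cannot be improved even for a single Fourier coefficient of a monotone formula.

For monotone circuits of depth two and bottom fanin $k$ we get the constant as well. When $1/k\ll\theta\ll1$, the best correlation is $\exp(-(1+o(1))\pi\theta n/(4k))$ up to a polynomial factor in $n$, and random DNFs attain it. The upper bound rests on a positivity property. If the variables are true with probability $p$, the probability that a monotone DNF is false is a power series in $1-p^k$ with nonnegative coefficients. This also shows that the Fourier tail of such a circuit decays like $(2^{1+1/k}-1)^{-t}$, and in general no faster. We do not determine the constants for larger depth or for circuits with negations.

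Several ingredients are known. Our random formulas are those of the amplification method of Valiant [16] and Boppana [3]. Small-depth versions approximate majority in [1, 12, 2], and random DNFs of the kind we use go back to Talagrand [15]. We combine them with Chebyshev polynomials, in the spirit of [10], and with the Mellin transform, as in [4]. The bound on derivatives in Section 3 is Tal's [14].

Section 2 fixes notation. Section 3 proves the upper bound for all circuits and Section 4 constructs the monotone formulas. Section 5 finds the constant for depth two, and Section 6 treats the Fourier tail.

## 2 Preliminaries

Circuits consist of $\wedge$-gates and $\vee$-gates of unbounded fanin, and the size is the number of gates. A circuit is monotone if no input is negated. We allow gates without inputs, so constants count as monotone formulas. The depth $d\ge2$ is fixed, and implied constants may depend on it. We write $b_j=2^{-n}\binom nj$, and $\log$ is to base 2.

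### 2.1 Fourier transforms

A circuit computes a function $f:\{0,1\}^n\to\{\pm1\}$. Let $\chi_\alpha(x)=(-1)^{\sum_{a\in\alpha}x_a}$ and $\hat f_\alpha=E[f\chi_\alpha]$, and put

$$F(f,t)=\sum_{|\alpha|\ge t}\hat f_\alpha^2.$$

**Theorem 2.1** [14] *If $f$ is computed by a circuit of depth $d$ and size $2^s$, with $s\ge1$, then $F(f,t)\le2e^{-t/v}$ for all $t\geq 0$, where $v=O(s^{d-1})$.*

### 2.2 Correlations

We use the definition of $\operatorname{cor}$ also for $\{0,1\}$-valued functions. If $g$ is the indicator of one of the two values of $f$, then $g=(1\pm f)/2$, and hence

$$\operatorname{cor}(g,\theta)\le\max(\operatorname{cor}(f,\theta),\operatorname{cor}(1,\theta)).\tag{1}$$

For lower bounds it is therefore enough to find a good indicator. The correlation of a product of functions on disjoint sets of variables is the product of their correlations. In particular, $\operatorname{cor}(1,\theta)=\cos^n(\theta/2)$.

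One may prefer to test against the predicates $|x|\equiv r \pmod q$. By Fourier inversion on $\mathbb Z_q$, the quantity

$$\max_r\big|E[f(x)(1_{|x|\equiv r}-1/q)]\big|$$

is at least $\operatorname{cor}(f,2\pi/q)/q$ and at most $\max_{2\pi/q\le\theta\le\pi}\operatorname{cor}(f,\theta)$. The results of Sections 3 and 4 thus apply to it with the loss of a factor $q$.

## 3 An upper bound for all circuits

**Theorem 3.1** *Let $f$ be computed by a circuit of depth $d$ and size $2^s$, with $s\ge1$.*

1. *If $s^{1-d}\le\theta\le\pi$ then $\operatorname{cor}(f,\theta)\le O(1)\cdot2^{-\Omega(\theta n/s^{d-1})}$.*
2. *If $0<\theta<s^{1-d}$ then $\operatorname{cor}(f,\theta)\le O(1)\cdot2^{-\Omega(\theta^2n)}$.*

**Remark 3.2** *The second bound is matched by a constant function, so it is the first that needs an example.*

**Proof:** Suppose first that $\theta>\pi/2$. The squared moduli of the Fourier coefficients of $e^{\mathrm i\theta|x|}$ form a distribution on sets. It includes each element independently with probability $\sin^2(\theta/2)\ge1/2$. Sets of size below $n/4$ have probability at most $e^{-n/8}$, so Cauchy-Schwarz gives

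$$\operatorname{cor}(f,\theta)\le e^{-n/16}+F(f,n/4)^{1/2}.$$

By Theorem 2.1 this is enough.

Now let $\theta\le\pi/2$ and $y=\tan(\theta/2)\le1$. Put $A(z)=\sum_\alpha\hat f_\alpha z^{|\alpha|}$. Since $e^{\mathrm i\theta x_a}=e^{\mathrm i\theta/2}\cos(\theta/2)(1-\mathrm iy(-1)^{x_a})$, we have

$$\operatorname{cor}(f,\theta)=(1+y^2)^{-n/2}|A(\mathrm iy)|.\tag{2}$$

We estimate $A(\mathrm iy)$ by a Taylor expansion along the imaginary axis. For a set $T$ of size $m\ge1$, let $D_Tf=\sum_{\alpha\supseteq T}\hat f_\alpha\chi_{\alpha\setminus T}$. Integrating the bound of Theorem 2.1 gives $\sum_\alpha\hat f_\alpha^2|\alpha|^m\le2\,m!\,v^m$, and hence

$$\sum_{|T|=m}E[(D_Tf)^2]=\sum_\alpha\hat f_\alpha^2\binom{|\alpha|}m\le2v^m.$$

The values of $D_Tf$ are multiples of $2^{-m}$, so $|D_Tf|\le2^m(D_Tf)^2$. With $V=4v$ we get $\sum_{|T|=m}E|D_Tf|\le V^m$. Furthermore,

$$\frac{A^{(m)}(z)}{m!}=\sum_{|T|=m}E\Big[D_Tf(x)\prod_{a\notin T}(1+z(-1)^{x_a})\Big].$$

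For real $t$ it follows that

$$|A^{(m)}(\mathrm it)|\le m!\,V^m(1+t^2)^{n/2},\tag{3}$$

and this is clear also for $m=0$. For $0\le t\le y\le1$ we have $(1+t^2)/(1+y^2)\le1-y(y-t)/2$. Taylor's formula with integral remainder, together with (2) and (3), now gives for $m\ge1$

$$\begin{aligned}\operatorname{cor}(f,\theta)&\le e^{-ny^2/4}\sum_{l<m}(Vy)^l+mV^m\int_0^y(y-t)^{m-1}e^{-ny(y-t)/4}\,dt\\&\le e^{-ny^2/4+mVy}+\Big(\frac{4Vm}{ny}\Big)^m.\end{aligned}$$

Taking $m=\lfloor ny/(8V)\rfloor$ we obtain $\operatorname{cor}(f,\theta)\le e^{-ny^2/8}+2^{-m}$, which is trivially true if $m=0$. Since $y\ge\theta/2$ and $V=O(s^{d-1})$, both statements follow. ■

## 4 Monotone formulas that meet the bound

**Theorem 4.1** *Let $s$ be sufficiently large in terms of $d$, let $n\ge2$, and let $s^{1-d}\le\theta\le\pi$. Then there is a monotone formula of depth $d$, bottom fanin at most $s$ and size at most $n2^s$ whose function $f$ satisfies*

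$$\operatorname{cor}(f,\theta)\ge\Omega(n^{-1/2})\cdot2^{-O(\theta n/s^{d-1})}.$$

**Remark 4.2** *If $s\ge2\log n$ we can apply the theorem with $s/2$ and get size $2^s$. For $\theta<(s/2)^{1-d}$ we use a constant function instead. Thus Theorem 3.1 is tight up to the factor $\sqrt n$ and the constant in the exponent. For $\theta=\pi$ that factor cannot be removed in general, since monotone functions satisfy $|\hat f_{[n]}|\le\min_a|\hat f_{\{a\}}|\le n^{-1/2}$.*

The idea is as follows. A random formula has a threshold spread over about $n/s^{d-1}$ values of $|x|$. Multiplying its top fanin by $a$ raises the relevant probability to the power $a$. A polynomial of degree $O(1+\theta n/s^{d-1})$ in this probability isolates a window of about $1/\theta$ weights, and there $e^{\mathrm i\theta|x|}$ does not cancel. One of the monomials must then give a large correlation.

### 4.1 The random formula

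Let $k$ be a positive multiple of 4, and put $w=(k/4)^{d-1}$, $j_0=\lfloor n/2\rfloor$ and $p_0=j_0/n\in[1/3,1/2]$. Level 1 consists of $\wedge$-gates of fanin $k$, and the levels alternate. A gate on level $\ell+1$ has $m_\ell$ children. Each leaf is labeled independently by a uniformly random variable.

Call a gate *unanimous* if it is a true $\wedge$-gate or a false $\vee$-gate. A gate above level 1 is unanimous exactly when none of its children is. On a fixed input with $|x|=pn$, a gate on level $\ell$ is therefore unanimous with probability $e^{-L_\ell(p)}$, where

$$L_1(p)=k\ln(1/p),\qquad L_{\ell+1}=m_\ell\,\phi(L_\ell),\qquad\phi(L)=-\ln(1-e^{-L}).$$

We have $L_1(p_0)\in[k/2,2k]$. On this interval $e^{-2k}\le\phi\le1$. We can thus choose the $m_\ell\le2^{4k}$, one at a time, so that

$$L_\ell(p_0)\in[k/2,2k]\quad(\ell<d),\qquad L_d(p_0)\in[1,2].$$

The formula has at most $d2^{4k(d-1)}$ gates. Let $y(p)=e^{-L_d(p)}$, which is a polynomial in $p$, and let $y_0=y(p_0)\in[e^{-2},e^{-1}]$.

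**Lemma 4.3** *Let $B=2\cdot32^{d-1}$. For $p\in[0,1]$ and $\rho=\min(w|p-p_0|,k/4)$ we have*

$$\frac{\min(\rho,1)}{50}\le|y(p)-y_0|\le Bw|p-p_0|\qquad\text{and}\qquad y(p)(1-y(p))\le2e^{-\rho}.$$

**Proof:** By continuity we may assume $0<p<1$. Put

$$\Delta_\ell=|L_\ell(p)-L_\ell(p_0)|,\qquad\rho_\ell=|\ln(L_\ell(p)/L_\ell(p_0))|.$$

The inequalities $u\le-\ln(1-u)\le u/(1-u)$, with $u=e^{-L}$, give

$$1\le-\phi'(L)/\phi(L)\le1/(1-e^{-L}).$$

Hence $\rho_{\ell+1}\ge\Delta_\ell$ always, and $\rho_{\ell+1}\le2\Delta_\ell$ if $L_\ell(p)$ and $L_\ell(p_0)$ are both at least 1.

We have $\Delta_1\ge k|p-p_0|$, and for $\ell+1<d$,

$$\Delta_{\ell+1}\ge\frac k2(1-e^{-\rho_{\ell+1}})\ge\frac k4\min(\Delta_\ell,1).$$

By induction $\rho_d\ge\Delta_{d-1}\ge\rho$. The derivative of $e^{-L}$ with respect to $\ln L$ is $-Le^{-L}$, and its absolute value is at least $1/50$ on $[1/e,2e]$. This gives the first inequality. The last one follows from $y(1-y)\le\min(L_d,1/L_d)$, since either $L_d(p)\le2e^{-\rho}$ or $L_d(p)\ge e^\rho$.

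The middle inequality is trivial unless $(8k)^{d-1}|p-p_0|\le1/2$. In that case $p\ge1/4$, and so $\Delta_1\le4k|p-p_0|$. As long as $\Delta_\ell\le1/2$ we have $\rho_{\ell+1}\le2\Delta_\ell\le1$, and for $\ell+1<d$,

$$\Delta_{\ell+1}\le2k(e^{\rho_{\ell+1}}-1)\le8k\Delta_\ell.$$

Thus $\Delta_{d-1}\le(8k)^{d-1}|p-p_0|$. Finally $|y(p)-y_0|\le\rho_d/e\le\Delta_{d-1}$. ■

### 4.2 Isolating a window

**Lemma 4.4** *Let $k$ be sufficiently large, $2\le n\le2w^3$ and $n^{-1/2}\le\theta\le\pi$. Then the top fanin can be multiplied by some $a=O(n)$, and the leaves labeled, so that the indicator $g$ of the top gate being unanimous satisfies*

$$\operatorname{cor}(g,\theta)\ge n^{-1/2}2^{-O(1+\theta n/w)}.$$

**Proof:** Let $K=10^7B$, and let $r$ be the least odd integer that is at least $20+K\theta n/w$. Put $D=n/(rw)$, so that $D\le1/(K\theta)$. With $T_r$ the Chebyshev polynomial of degree $r$, define

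$$Q(t)=\Big(\frac{T_r(t)}{rt}\Big)^2,\qquad P(y)=y(1-y)Q(y-y_0).$$

Since $r$ is odd, $Q$ is a polynomial and $|T_r(t)|=|\sin(r\arcsin t)|$. Hence $0\le Q(t)\le\min(1,(rt)^{-2})$ on $[-1,1]$, and $Q(t)\ge4/\pi^2$ for $|t|\le1/r$. The absolute values of the coefficients of $T_r$ sum to at most $3^r$, and therefore

$$P(y)=\sum_{a=1}^{2r}c_ay^a,\qquad\sum_a|c_a|\le2\cdot36^r.\tag{4}$$

Write $y_j=y(j/n)$. We estimate

$$\Sigma=\sum_jb_j\cos(\theta(j-j_0))P(y_j).$$

Consider first the terms with $|j-j_0|\le1/\theta$. They are nonnegative, as the cosine is at least $1/2$. Among them are those with $|j-j_0|\le D/B$, and there are at least $N=\max(1,D/B)$ of these. For such $j$, Lemma 4.3 gives $|y_j-y_0|\le1/r\le1/20$, and so $P(y_j)\ge1/40$. Also $|j-j_0|\le\sqrt n/K$, and so $b_j\ge b_{j_0}/2$. These terms contribute at least $Nb_{j_0}/160$.

For any $j\ne j_0$, Lemma 4.3 and the inequality $e^{-\rho}\le\rho^{-2}$ give

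$$P(y_j)\le\min\big(5000(r\rho)^{-2},\,2e^{-\rho}\big).$$

Here either $r\rho=|j-j_0|/D$ or $\rho=k/4$. Thus

$$P(y_j)\le\frac{5000D^2}{(j-j_0)^2}+2e^{-k/4}.$$

We have $b_j\le b_{j_0}$, and the sum of $(j-j_0)^{-2}$ over $|j-j_0|>1/\theta$ is at most $4\theta$. The terms with $|j-j_0|>1/\theta$ therefore contribute, in absolute value, at most

$$20000D^2\theta\,b_{j_0}+2e^{-k/4}\le Nb_{j_0}/500+2e^{-k/4}.$$

Now $b_{j_0}\ge1/(2\sqrt n)$ and $n$ is bounded by a polynomial in $k$. For large $k$ we conclude that $\Sigma\ge b_{j_0}/400$.

By (4) there is an $a\le2r=O(n)$ such that

$$\Big|\sum_jb_je^{\mathrm i\theta j}y_j^a\Big|\ge\frac{b_{j_0}}{800\cdot36^r}.$$

If the top fanin is multiplied by $a$, then $y_j^a$ is the expectation of $g(x)$ for each $x$ of weight $j$. The sum on the left is thus the expectation of $2^{-n}\sum_xg(x)e^{\mathrm i\theta|x|}$, and some labeling does at least as well. ■

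**Proof of Theorem 4.1:** Take $k=4\lfloor s/(16d)\rfloor$, so that $w=\Theta(s^{d-1})$. Suppose that $n\le2w^3$. If $\theta<n^{-1/2}$, a constant function has correlation at least $7/8$. Otherwise we use Lemma 4.4 and (1).

If $n>2w^3$, divide the variables into blocks with sizes $n'\in[w^3,2w^3]$. For large $s$ we have $\theta\ge w^{-3/2}$, so Lemma 4.4 applies to each block. Since $\theta n'/w=\Omega(w)$, the bound it gives is at least $2^{-O(\theta n'/w)}$. Merge the top gates of the formulas. This multiplies the indicators and hence the correlations, and we again finish by (1).

In both cases the size is $O(n)\cdot2^{4k(d-1)}$, which is at most $n2^s$ for large $s$. ■

## 5 The constant for monotone circuits of depth two

Let $M(n,k,\theta)$ be the largest value of $\operatorname{cor}(f,\theta)$ over monotone circuits of depth two and bottom fanin at most $k$. There is no bound on the size. Complementing the inputs and the output does not change the correlation, so it is enough to consider DNFs.

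**Theorem 5.1**

1. *If $n$ is sufficiently large, $1\le k\le n$ and $0\le\theta\le\pi$, then*
$$M(n,k,\theta)\ge\Omega(n^{-2})\cdot\exp\Big(-\frac{\pi\theta n}{4k}\Big).$$
2. *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that, if $1/(\delta k)\le\theta\le\delta$, then*
$$M(n,k,\theta)\le3\exp\Big(-(1-\epsilon)\frac{\pi\theta n}{4k}\Big).$$

Both constants come from a right angle. In the lower bound it is the angle at which $e^{-u}$ stops being bounded, which determines the decay of the Gamma function. The next lemma shows that no monotone DNF becomes unbounded at a smaller angle.

For a monotone DNF, let $Z(p)$ be the probability that it is false when each variable is 1 independently with probability $p$. This is a polynomial, so it can be evaluated at complex points. We use the principal branch of $u^{1/k}$.

**Lemma 5.2** *For a monotone DNF of bottom fanin at most $k$ there are $c_m\ge0$, with $\sum_m c_m\le1$, such that*

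$$Z(u^{1/k})=\sum_{m\ge0}c_m(1-u)^m\qquad\text{for }|1-u|<1.$$

*In particular, $|Z(u^{1/k})|\le1$ whenever $|1-u|\le1$.*

**Proof:** Call a function *positive* if it is a power series in $1-u$ with nonnegative coefficients that converges for $|1-u|<1$. Sums and products of positive functions are positive, and so is $u^{-\beta}$ for $\beta\ge0$. We prove that $Y(u)=Z(u^{1/k})$ is positive by induction on the number of variables. This is clear if the DNF has no terms or has an empty term, so assume otherwise.

By the Margulis-Russo formula (see [11]), $-Z'(p)$ is the sum over $a$ of the probability that $x_a$ is pivotal. Order the terms. As in Razborov's proof of the switching lemma [13], split this event according to the first term $C$ that becomes true when $x_a$ is set to 1.

For a given $C$ containing $x_a$, the event has two independent parts. First, the other variables of $C$ are all 1. Second, a certain DNF in the variables outside $C$ is false. To form it, keep the terms that do not contain $x_a$ and the terms that precede $C$, and set all variables of $C$ to 1. This is again a monotone DNF of bottom fanin at most $k$. Denote its polynomial by $Z_{C,a}$. We get

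$$-Z'(p)=\sum_C\sum_{a\in C}p^{|C|-1}Z_{C,a}(p),$$

and hence

$$-Y'(u)=\frac1k\sum_C\sum_{a\in C}u^{-(1-|C|/k)}Z_{C,a}(u^{1/k}).$$

Since $|C|\le k$, the right-hand side is positive by induction. As $Y(1)\ge0$, integration shows that $Y$ is positive. Letting $u$ decrease to 0 gives $\sum_m c_m=Z(0)\le1$. The bound on the closed disc follows by continuity. ■

**Proof of Theorem 5.1:** We start with the upper bound. Put

$$\vartheta=(1-\epsilon/2)\frac\pi2,\qquad R=-\ln\cos\vartheta,\qquad p=e^{(-R+\mathrm i\vartheta)/k}.$$

Then $p=u^{1/k}$ for a point $u$ with $|1-u|=\sin\vartheta<1$. Let $\omega=e^{\mathrm i\theta}$. In the correlation, the two values of a variable have weights $1/2$ and $\omega/2$. We write these as

$$\Big(\frac12,\frac\omega2\Big)=\mu\cdot(1,0)+\nu\cdot(1-p,p),\qquad\nu=\frac\omega{2p},\quad\mu=\frac{1-\omega(1/p-1)}2.$$

Let $g$ indicate that the DNF is false. Let $Z_S$ be the polynomial of the DNF obtained by setting the variables outside $S$ to 0. Expanding the product of the weights gives

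$$2^{-n}\sum_xg(x)\omega^{|x|}=\sum_{S\subseteq[n]}\mu^{n-|S|}\nu^{|S|}Z_S(p).$$

By Lemma 5.2, $\operatorname{cor}(g,\theta)\le(|\mu|+|\nu|)^n$. The same bound holds for the constant 1, and so $\operatorname{cor}(f,\theta)\le3(|\mu|+|\nu|)^n$. With implied constants depending on $\epsilon$,

$$\begin{aligned}|\mu|+|\nu|&=1-\frac{\vartheta\sin\theta-R(1-\cos\theta)}{2k}+O(k^{-2})\\&\le1-\frac\theta{2k}\Big(\vartheta-O\Big(\theta+\frac1{k\theta}\Big)\Big).\end{aligned}$$

For small enough $\delta$ this is at most $1-(1-\epsilon)\pi\theta/(4k)$, which proves the second statement.

For the lower bound, take a DNF whose number of terms is Poisson with mean $\lambda$. Each term consists of $k$ variables chosen uniformly and independently. An input of weight $j$ satisfies the DNF with probability $1-e^{-\lambda h_j}$, where $h_j=(j/n)^k$. Put

$$G(\lambda)=\sum_{j\ge1}b_je^{\mathrm i\theta j}(1-e^{-\lambda h_j}).$$

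Writing $M=M(n,k,\theta)$, we have $|G(\lambda)|\le\min(\lambda,M)$ by (1).

Let $\tau=\theta n/(2k)$ and $z=1/n-\mathrm i\tau$. Integration by parts gives

$$\int_0^\infty G(\lambda)\lambda^{-z-1}\,d\lambda=\frac{\Gamma(1-z)}z\,H,\qquad H=\sum_{j\ge1}b_je^{\mathrm i\theta j}h_j^z.\tag{5}$$

Splitting the integral at $\lambda=M$ shows that its absolute value is at most $2nM^{1-1/n}$.

We chose $\tau$ so that the phase in $H$ is stationary at $j=n/2$. Write $j=(1+\xi)n/2$, with $j$ binomially distributed. Then

$$|H|=2^{-k/n}\Big|E\Big[(1+\xi)^{k/n}\exp\Big(\frac{\mathrm i\theta n}2(\xi-\ln(1+\xi))\Big)\Big]\Big|,$$

where the integrand is taken to be 0 at $\xi=-1$. The integrand is bounded by 2. For $|\xi|\le n^{-2/5}$ it equals $e^{\mathrm i\theta n\xi^2/4}+o(1)$, and $\sqrt n\,\xi$ converges to a standard normal variable. The expectation is therefore $(1-\mathrm i\theta/2)^{-1/2}+o(1)$, uniformly in $k$ and $\theta$. Since $(1+\pi^2/4)^{-1/4}>0.7$, we get $|H|\ge1/3$ for large $n$.

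For $1/2\le\sigma\le1$, the product formula for the Gamma function gives

$$|\Gamma(\sigma+\mathrm i\tau)|^2=\Gamma(\sigma)^2\prod_{m\ge0}\Big(1+\frac{\tau^2}{(\sigma+m)^2}\Big)^{-1}\ge\frac1{\cosh\pi\tau}\ge e^{-\pi\tau}.$$

As $|z|\le2n$, it follows from (5) that

$$M^{1-1/n}\ge\frac{e^{-\pi\tau/2}}{12n^2}.$$

The right-hand side is at least $2^{-O(n)}$, so raising it to the power $n/(n-1)$ costs only a constant factor. This proves the first statement. ■

## 6 The Fourier tail of monotone circuits of depth two

Lemma 5.2 also shows exactly how far the depth two case of [5, Theorem 3.1] can be improved for monotone circuits. Let $\lambda_k=2^{1+1/k}-1$. For large $k$ we have $\lambda_k=4^{(1+o(1))/k}$.

**Theorem 6.1** *If $f$ is computed by a monotone circuit of depth two and bottom fanin at most $k$, then $F(f,t)\le4\lambda_k^{-t}$ for all $t\ge1$. For no $\lambda>\lambda_k$ is there a bound $F(f,t)\le C\lambda^{-t}$ with $C$ depending only on $k$ and $\lambda$.*

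**Proof:** We may again assume that the circuit is a DNF. Let $g$ indicate that it is false, and put $p=2^{1/k}$. Let $X_1,\dots,X_n$ be independent, equal to $p$ with probability $1/(2p)$ and to 0 otherwise. The multilinear extension of $g$ at $X$ is $Z_S(p)$, where $S$ is the support of $X$. By Lemma 5.2 with $u=2$, it has absolute value at most 1. The variables $1-2X_a$ have mean 0 and variance $2p-1=\lambda_k$. Hence

$$\sum_\alpha\hat g_\alpha^2\lambda_k^{|\alpha|}=E[g(X)^2]\le1.$$

Since $\hat f_\alpha^2=4\hat g_\alpha^2$ for nonempty $\alpha$, the bound follows.

For a DNF with $r$ disjoint terms of size $k$,

$$\sum_\alpha\hat g_\alpha^2\lambda^{|\alpha|}=\big(1-2^{1-k}+4^{-k}(1+\lambda)^k\big)^r.$$

This is unbounded in $r$ for every $\lambda>\lambda_k$. A tail bound with a base larger than $\lambda_k$ would make it bounded for all $\lambda$ below that base. ■

For the example in [5], with $r$ parity blocks of size $k$, the corresponding sum is $((1+\lambda^k)/4)^r$. It is unbounded as soon as $\lambda>3^{1/k}$, and $3^{1/k}<\lambda_k$ for $k\ge2$. Negations thus do affect the constant in the tail. We do not know whether they affect the constant $\pi/4$ in Theorem 5.1.
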